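# OhmTree: Resistance Bounds for Differentially Private Hierarchical Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical decomposition refines a data domain by splitting nodes in a tree of fanout $\beta$. PrivTree makes these splits with constant noise under $\varepsilon$-differential privacy, but a node at depth $h$ needs more than $2h\ln\beta/\varepsilon$ tuples before it is likely to be split. We determine how far this can be improved, in terms of the counts $c_0\le\dots\le c_h$ of a node and its ancestors. We consider all algorithms that, like PrivTree, create at most one node in expectation below an empty non-root node. We ask for the least budget with which such an algorithm splits, with probability $0.9$, each node whose counts are at least $c_0,\dots,c_h$.

If consecutive counts differ by at most a factor of two, we prove that the least $\varepsilon$ is $\Theta(R\ln\beta)$, where $R=\sum_j 1/c_j$ is the *resistance* of the path. The threshold is asymptotically exactly $R\ln\beta$ when consecutive ratios are $1$ or $2$, the counts are large compared with $\ln\beta/\varepsilon$, and the success probability is close to one. The upper bounds come from *OhmTree*, an algorithm that needs no advance knowledge of the counts or the depth. Under $\rho$-zero-concentrated differential privacy, the sum becomes a maximum: for all count sequences, the least $\rho$ is $\Theta(\ln\beta\cdot\max_j (j+1)/c_j^2)$.

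## 1 Introduction

Many private synopses of spatial and sequence data are built by recursively splitting the data domain. Such a synopsis is useful when it grows deep where the tuples are and stops where there are none. Zhang, Xiao and Xie [17] showed that differential privacy does not require a preset limit on the depth. Their algorithm, PrivTree, uses noise of scale $O(1/\varepsilon)$ in every split decision.

The depth reappears, however, as a bias. Write $\tau=\ln\beta/\varepsilon$, where $\beta$ is the fanout. PrivTree subtracts more than $2h\tau$ from the count of every node at depth $h$. Later work has settled the order of the worst case. Ghazi et al. [9] prove an $\Omega(h/\varepsilon)$ lower bound for counting on binary trees, and Lebeda and Wu [12] classify all nodes of such a tree with margin $O(h/\varepsilon)$.

The hard datasets behind this worst case place all tuples on one path. In most datasets, the ancestors of a node contain many more tuples than the node does, and those tuples can help to locate it. Worst-case bounds do not say how much they help. In particular, they leave open when a node with $O(\tau)$ tuples can be split at arbitrary depth.

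**Contributions.** Let $c_j$ be the count of the ancestor $j$ levels above a node, so that $c_0$ is the node's own count. A standard packing argument shows that $c_j$ must grow at least like $j\tau$. One might expect this to suffice. We show that it does not, because the costs of different scales add up. The governing quantity is the resistance $\sum_j 1/c_j$.

Our lower bounds apply to all algorithms that are *frugal*, meaning that they meet PrivTree's bound on splitting empty regions (Definition 2.2). Table 1 gives some examples.

**Table 1: Least $m$ for which a frugal algorithm splits a depth-$h$ node with probability $0.9$.** Here $\varepsilon,\rho\le1$, $\sigma=\sqrt{\ln\beta/\rho}$, and $h\to\infty$.

| Counts $c_j$ | PrivTree | Best, $\varepsilon$-DP | Best, $\rho$-zCDP |
|---|---|---|---|
| $m$ | $>2h\tau$ | $(1+o(1))h\tau$ | $\Theta(\sigma\sqrt h)$ |
| $\lceil m\sqrt{j+1}\rceil$ | $>2h\tau$ | $\Theta(\tau\sqrt h)$ | $\Theta(\sigma)$ |
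| $m(j+1)$ | $>2h\tau$ | $\Theta(\tau\log h)$ | $\Theta(\sigma)$ |
| $m(j+1)^2$ | $>2h\tau$ | $\Theta(\tau)$ | $\Theta(\sigma)$ |

Our results are as follows.

1. We prove a resistance lower bound for every count sequence whose consecutive ratios are at most two. It holds even for algorithms designed for that sequence. (Section 3)
2. We present OhmTree, which matches the bound up to a constant factor on these sequences. It attains the exact leading constant when the ratios are $1$ or $2$, $c_0\gg\tau$, and the success probability is close to one. (Section 4)
3. We derive a convergence test. For nondecreasing $f$ with $f(j+1)\le2f(j)$, counts of order $\tau f(j)$ suffice at all depths if and only if $\sum_j1/f(j)<\infty$. (Section 4.3)
4. We give tight bounds under concentrated privacy, where the costs of different scales do not add up. (Section 5)

The results are theoretical. Our constants are large, and we report no experiments.

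## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are *neighbors* if they differ by the insertion of one tuple.

**Definition 2.1 ([7, 3]).** An algorithm $\mathcal A$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]$ for all neighbors $D,D'$ and all events $E$. It is *$\rho$-zero-concentrated differentially private* ($\rho$-zCDP) if $\mathrm D_\alpha(\mathcal A(D)\,\|\,\mathcal A(D'))\le\rho\alpha$ for all neighbors and all $\alpha>1$. Here
$$\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_P\big[(dP/dQ)^{\alpha-1}\big].$$

We use two standard facts [7, 3]. The first is *composition*: under adaptive composition, the parameters $\varepsilon$ add up, and so do bounds on $\mathrm D_\alpha$ for each fixed $\alpha$. The second is *group privacy*: for datasets that differ in $k$ tuples, the guarantees hold with $k\varepsilon$ and $k^2\rho$. In the latter case, the Kullback–Leibler divergence is at most $k^2\rho$.

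We write $\mathrm{Lap}(\lambda)$ for noise with density $e^{-|x|/\lambda}/(2\lambda)$.

### 2.2 Hierarchical Decompositions

Consider an infinite tree of fanout $\beta\ge2$. Each node $u$ has a nonempty sub-domain $\mathrm{dom}(u)$, which its children partition. Given a dataset $D$ of $n$ tuples, let $c(u)$ be the number of tuples in $\mathrm{dom}(u)$. We call $u$ *empty* if $c(u)=0$.

A decomposition algorithm outputs a finite set $S$ of *split* nodes that is closed under taking parents. Let $N_u$ be the number of split nodes in the subtree of $u$, including $u$ itself. Some restriction on $S$ is needed, since splitting every node to a fixed depth is perfectly private.

**Definition 2.2 (Frugality).** An algorithm is *frugal* if $\mathbb E[N_u]\le1/\beta$ for every dataset and every empty non-root node $u$.

Equivalently, at most one node is created below $u$ in expectation. PrivTree with its recommended parameters is frugal. It splits each empty non-root node that it visits with probability $1/(2\beta)$, so $\mathbb E[N_u]\le\sum_{k\ge0}\beta^k(2\beta)^{-k-1}=1/\beta$. This property underlies the size bound in [17, Lemma 3.2].

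For a node $v$ of depth $h$, let $v_j$ be its ancestor at distance $j$. Thus $v_0=v$, and $v_h$ is the root. The *resistance* of $v$ is
$$R(v)=\sum_{j=0}^h\frac1{c(v_j)}.$$
This is the electrical resistance of the path if each node $u$ consists of $c(u)$ unit resistors in parallel.

**Definition 2.3 (Profiles).** A *profile* is a sequence of integers $1\le c_0\le\dots\le c_h$ with $h\ge1$. Its resistance is $R=\sum_j1/c_j$. It is *gradual* if all ratios $c_{j+1}/c_j$ are at most $2$, and *dyadic* if they all equal $1$ or $2$.

An algorithm *serves the profile with probability $p$* if $\Pr[v\in S]\ge p$ for every dataset and every depth-$h$ node $v$ that has $c(v_j)\ge c_j$ for all $j$.

## 3 Limits of Private Decompositions

We first recall what a single path can prove, and then construct datasets that are hard at all scales at once. Proofs omitted from the main text appear in the Appendix.

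### 3.1 Packing Arguments Revisited

An empty node has $\beta^j$ descendants at distance $j$, and a frugal algorithm almost never splits one of them. Group privacy limits how quickly this can change. The usual packing argument [10] therefore gives the following.

**Lemma 3.1.** *Suppose that a frugal algorithm serves a profile with probability $0.9$, and let $j<h$. If the algorithm is $\varepsilon$-DP, then $\varepsilon c_j\ge(j+1)\ln\beta-\ln\frac{10}9$. If it is $\rho$-zCDP, then $\rho c_j^2\ge0.4(j+1)\ln\beta$.*

The lemma treats each $j$ separately, so it allows $c_j$ to be of order $(j+1)\tau$ at every depth.

### 3.2 Rationale Behind the Lower Bound

Informally, identifying a node among its siblings takes $\ln\beta$ nats of information, and each tuple can supply at most $\varepsilon$. If the tuples in each node share its cost equally, then a tuple in $v$ pays $R(v)\ln\beta$ in total. This is the Shapley rule for sharing the cost of a tree [13, 14].

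An algorithm could try to avoid this cost in two ways. It could charge the ancestors of $v$ to tuples outside $v$. It could also abandon most nodes and use their tuples to reach the others. Our construction rules out the first option by placing every tuple in a node with the same profile. We control the second by conditioning on the event that an ancestor is split.

### 3.3 The Resistance Lower Bound

Let $\mathcal A$ be a frugal $\varepsilon$-DP algorithm that serves a dyadic profile with probability $p>0$. Put
$$m=c_0,\qquad \Lambda=\ln(5\beta mR/p).$$
Note that $mR\ge1$. Throughout this subsection, we discard the nodes of $S$ that have depth greater than $h$.

**Hard Datasets.** Let $G$ be a rooted tree whose root has height $h$, and in which each vertex of height $j\ge1$ has $c_j/c_{j-1}$ children. A vertex of height $j$ then has $c_j/c_i$ descendants of height $i\le j$.

We embed $G$ in the $\beta$-ary tree by a random map $\phi$ that sends root to root. If $g$ has two children, they go to the first two children of $\phi(g)$. If $g$ has only one child, it goes to a child of $\phi(g)$ chosen by an independent uniform *label*.

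For each vertex $g$ of height $0$, the dataset $D$ contains $m$ tuples at a fixed point of $\mathrm{dom}(\phi(g))$. Since $\phi$ is injective, $c(\phi(g))=c_j$ for every vertex $g$ of height $j$.

For such a vertex, the subtree of $\phi(g)$ has $\sum_{i\le j}c_j/c_i\le c_jR$ nonempty nodes of depth at most $h$. Each of them has at most $\beta$ empty children. By frugality, for every $\phi$,
$$\mathbb E[N_{\phi(g)}]\le2Rc_j.\tag{1}$$

**One Subtree.** Fix a vertex $g$ of height $j$, and cut its subtree into *segments*. A segment starts at $g$ or at a proper descendant of $g$ that has a sibling, and continues downward through only children. For a segment $\pi$ with top vertex $a$, let $X_\pi$ be the number of its vertices whose images lie in $S$, and let $W_\pi=1+\beta N_{\phi(a)}$. Define
$$Y=\sum_\pi\big(X_\pi\ln\beta-\ln W_\pi\big).$$

Call the labels of the proper descendants of $g$ *inner*, and fix all other labels. For the moment, also fix $S$, and reveal the inner labels one segment at a time from the top.

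When we reach $\pi$, the node $\phi(a)$ is already determined. The event $X_\pi\ge k$ requires the image of the $k$-th vertex of $\pi$ to lie in $S$. This image is uniform among the $\beta^{k-1}$ descendants of $\phi(a)$ at distance $k-1$. Hence, given the earlier segments,
$$\mathbb E[\beta^{X_\pi}]\le1+\sum_{k\ge1}\beta^k\Pr[X_\pi\ge k]\le1+\beta N_{\phi(a)}=W_\pi.$$
Applying this to each segment in turn gives $\mathbb E[e^Y]\le1$ for every fixed $S$.

Now let $D^-$ be $D$ without the $c_j$ tuples in $\mathrm{dom}(\phi(g))$. This dataset does not depend on the inner labels, and
$$\Pr[\mathcal A(D)=S]\le e^{\varepsilon c_j}\Pr[\mathcal A(D^-)=S].$$
Therefore, when $S$ is the output of $\mathcal A(D)$,
$$\mathbb E[e^Y]\le e^{\varepsilon c_j}.\tag{2}$$

**Conditioning on a Split.** Let $g$ now be uniform among the vertices of height $j$. Equation (2) still holds. Let $E$ be the event $\phi(g)\in S$, and put $p_j=\Pr[E]$. We have $p_j\ge p$, because $\mathcal A$ serves the profile and $S$ is closed under taking parents.

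Outside $E$, every $X_\pi$ and every $N_{\phi(a)}$ is zero, and so $Y=0$. Jensen's inequality on $E$, together with (2), gives
$$\mathbb E[Y]\le p_j\ln\frac{\mathbb E[e^Y]}{p_j}\le p_j\Big(\varepsilon c_j+\ln\frac1p\Big).\tag{3}$$

We next evaluate the two parts of $Y$. The segments partition the subtree of $g$, so
$$\mathbb E\Big[\sum_\pi X_\pi\Big]=\sum_{i\le j}\frac{c_j}{c_i}\,p_i.\tag{4}$$

For each $k\ge0$ with $2^km\le c_j$, exactly $c_j/(2^km)$ segments have count $2^km$, and their tops have a common height. Let $\pi$ be a uniformly random one of them. By (1) and Jensen's inequality on $E$,
$$\mathbb E[\ln W_\pi]\le p_j\ln\Big(1+\frac{2^{k+1}\beta mR}{p_j}\Big)\le p_j\Big(\ln\frac{1+2\beta mR}p+k\ln2\Big).$$
Since $\sum_{k\ge0}2^{-k}=\sum_{k\ge0}k2^{-k}=2$ and $2+4\beta mR\le5\beta mR$, we obtain
$$\mathbb E\Big[\sum_\pi\ln W_\pi\Big]\le\frac{2c_j}m\,p_j\Lambda.\tag{5}$$

Combine (3)–(5), use $\ln(1/p)\le c_j\Lambda/m$, and divide by $c_j\ln\beta$. For every $j$, this yields
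$$H_j:=\sum_{i\le j}\frac{p_i}{c_i}\le r\,p_j,\qquad\text{where } r=\frac{\varepsilon+3\Lambda/m}{\ln\beta}.\tag{6}$$

**Summing over Levels.** Put $H_{-1}=0$. By (6), we have $p_j\ge\max\{p,x/r\}$ for all $x\le H_j$, and also $H_h\le r$. It follows that
$$R=\sum_{j=0}^h\frac{H_j-H_{j-1}}{p_j}\le\int_0^r\frac{dx}{\max\{p,x/r\}}=r\Big(1+\ln\frac1p\Big).$$
We have proved our main lower bound.

**Theorem 3.1.** *If a frugal $\varepsilon$-DP algorithm serves a dyadic profile of resistance $R$ with probability $p>0$, then*
$$R\ln\beta\le\Big(1+\ln\frac1p\Big)\Big(\varepsilon+\frac3{c_0}\ln\frac{5\beta c_0R}p\Big).\tag{7}$$

Other profiles can be rounded up to dyadic ones.

**Corollary 1.** *For gradual profiles, (7) holds with its left-hand side replaced by $\frac12R\ln\beta$. For arbitrary profiles, it holds with its left-hand side replaced by*
$$\frac12\Big(R-\frac{\lceil\log_2(c_h/c_0)\rceil}{c_0}\Big)\ln\beta.$$

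## 4 Attaining the Resistance Bound

### 4.1 The OhmTree Algorithm

To match Theorem 3.1, we must spend about $\ln\beta/c(u)$ on each node $u$ without knowing $c(u)$. Testing one level at a time with such a small budget would be unreliable. OhmTree therefore tests many levels at once, and lowers its threshold when a test fails. At threshold $s$, it advances about $\sqrt{s/\tau}$ levels per test. These blocks are long enough to make errors rare, and short enough that the budget wasted at all thresholds forms a convergent series.

Algorithm 1 gives the general procedure. It has *stages* $i\ge0$, each with a block length $L_i$, a threshold $s_i$ and a noise distribution. A *job* $(w,i)$ asks to expand the current leaf $w$ at stage $i$. The *chain* of a job is the sequence of jobs that led to it, including itself. An *admission rule* inspects the chain and decides whether the job may run.

> **Algorithm 1: OhmTree**, started at stage $I$
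>
> 1. Set $S=\emptyset$ and create the job $(\text{root},I)$.
> 2. While there is a pending job $(w,i)$, remove it. If $i\ge0$ and the job is admitted, run it:
>    - Test every descendant $u$ of $w$ at distance $L_i-1$. The node $u$ *passes* if $c(u)+Z_{i,u}>s_i$, where $Z_{i,u}$ is fresh stage-$i$ noise.
>    - Add to $S$ every node on a path from $w$ to a passing node, endpoints included.
>    - For each current leaf $w'$ in the subtree of $w$, create the job $(w',i)$ if the parent of $w'$ has just passed, and $(w',i-1)$ otherwise.
> 3. Return $S$.

If no node passes, the only new job is $(w,i-1)$. Pending jobs occupy distinct leaves, so the jobs whose sub-domains contain a given tuple form one chain. Each pair $(i,u)$ is tested at most once. Both admission rules used in this paper bound the length of a chain once $I$ is fixed, so the algorithm terminates.

The next lemma controls the splitting of empty regions. Let $q_i$ be the probability that stage-$i$ noise exceeds $s_i$.

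**Lemma 4.1.** *Suppose that $\kappa>0$ satisfies $\sum_{i\ge0}\beta^{L_i}q_ie^{2\kappa L_i}\le\kappa$. Then $\mathbb E[e^{\kappa N_u}]\le e^{\kappa/\beta}$ for every $I$ and every empty node $u$. In particular, OhmTree is frugal.*

### 4.2 Parameterization

Fix a slack $\gamma\in(0,1/7]$. Stage $i$ uses noise $\mathrm{Lap}(1/\varepsilon_i)$. For $i\ge1$, set
$$x_i=\frac{32}{\gamma^3}(1+\gamma)^{(i-1)/2},\qquad L_i=\lceil x_i\rceil,\qquad s_i=\tau x_i^2,\qquad\varepsilon_i=\frac{(1+\gamma)L_i\ln\beta}{s_i}.$$
Stage $0$ finishes a path one level at a time, with
$$L_0=1,\qquad s_0=2L_1^2\tau/\gamma,\qquad\varepsilon_0=\gamma\varepsilon/L_1.$$

We compute $\hat n=n+\mathrm{Lap}(1/(\gamma\varepsilon))$ and start at the least $I\ge1$ with $s_I\ge2\hat n$. A job is admitted if the values $\varepsilon_i$ along its chain sum to at most $(1-\gamma)\varepsilon$.

**Theorem 4.1.** *With these parameters, OhmTree is $\varepsilon$-DP and frugal, and $\mathbb E|S|\le4n/(\gamma\tau)+1/\beta$. There is a constant $C_\gamma$, depending only on $\gamma$, such that every node $v$ with*
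$$R(v)\ln\beta\le(1-6\gamma)\varepsilon\qquad\text{and}\qquad c(v)\ge C_\gamma\tau$$
*is split with probability at least $1-\beta^{-(\gamma/2)\sqrt{c(v)/\tau}}$.*

Since $R(v)\le(h+1)/c(v)$, a count of $(h+1)\tau/(1-6\gamma)$ suffices at any large depth $h$. For small $\gamma$, this is about half of PrivTree's bias or less, even when the ancestors contain no additional tuples.

### 4.3 Consequences

Combining the upper and lower bounds determines the budget required by every gradual profile.

**Corollary 2.** *There are absolute constants $a,A>0$ such that the following holds for every gradual profile. If $\varepsilon\ge AR\ln\beta$, then OhmTree with $\gamma=1/7$ serves it with probability $0.9$. If $\varepsilon\le aR\ln\beta$, then no frugal $\varepsilon$-DP algorithm does.*

For dyadic profiles with large counts, the two constants meet.

**Corollary 3.** *For each $\eta\in(0,1)$, there is a constant $C$ such that the following holds for every dyadic profile with $c_0\ge C\tau$. If $R\ln\beta\le(1-\eta)\varepsilon$, then OhmTree with $\gamma=\eta/7$ serves it with probability $1-\eta/4$. If $R\ln\beta\ge(1+\eta)\varepsilon$, then no frugal $\varepsilon$-DP algorithm does.*

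We can now say when the depth is irrelevant.

**Corollary 4.** *Fix $\beta$ and $\varepsilon$. Let $f:\{0,1,\dots\}\to[1,\infty)$ be nondecreasing, with $f(j+1)\le2f(j)$. Consider the profiles $c_j=\lceil C\tau f(j)\rceil$, $0\le j\le h$.*

1. *If $\sum_j1/f(j)<\infty$, then for some $C$, OhmTree serves these profiles with probability $0.9$ for all $h$.*
2. *If $\sum_j1/f(j)=\infty$, then for every $C>0$ and $p>0$, no frugal $\varepsilon$-DP algorithm serves the profile with probability $p$ once $h$ is large enough.*

For example, growth of order $j\log^2j$ suffices, while growth of order $j\log j$ does not.

### 4.4 Extensions

First, OhmTree can use a split threshold $\theta>0$, as PrivTree can. Replace each $c(u)$ by $\max\{c(u)-\theta,0\}$ in the algorithm and in its guarantees. The proofs are unchanged, since these values are monotone along paths, and a tuple changes them by at most one and only on its own path.

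Second, the lower bound also applies to algorithms that merely have small outputs. Section 3.3 uses frugality only through (1), averaged over the vertices of one height. If $\mathbb E|S|\le Kn$ on datasets of size $n=c_h$, this average is at most $Kc_j$. Theorem 3.1 then holds with $2+2\beta c_0K$ in place of $5\beta c_0R$.

Finally, a job need not enumerate its empty nodes. As in sparse private histograms [6], it can draw the number of them that pass from a binomial distribution and then choose their positions uniformly.

## 5 Concentrated Differential Privacy

Under zCDP, Lemma 3.1 requires $c_j$ to grow like $\sqrt j$. It is natural to expect that the scales again accumulate. With Gaussian noise, each stage of the schedule below would indeed cost the same amount, and the total would grow with the number of stages.

However, zCDP imposes a separate constraint for each order $\alpha$. We choose the noise so that a test with threshold $s$ uses a significant share of the allowance $\rho\alpha$ only when $\alpha$ is near $s$. Different stages then draw on different constraints.

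For $M\ge1$, let $U_M$ have density proportional to $e^{-\psi(u)}$, where
$$\psi(u)=\min\{|u|^3,\;M^2|u|\}.$$

**Lemma 5.1.** *We have $\Pr[U_M>M]\le e^{-M^3}$. There is an absolute constant $C_0$ such that, for all $|d|\le\Delta$ and $\alpha>1$,*
$$\mathrm D_\alpha(U_M\,\|\,U_M+d)\le C_0\big(\alpha\Delta^2+\min\{\alpha^2\Delta^3,\;\Delta M^2\}\big).$$

Let $B=\max\{2,\sqrt{96C_0}\}$ and $\rho'=\rho/B^2$. For $i\ge0$, set
$$L_i=4^i,\qquad M_i=(8L_i\ln\beta)^{1/3},\qquad s_i=\sqrt{M_i^3/\rho'},\qquad\Delta_i=M_i/s_i.$$
Stage $i$ uses noise $U_{M_i}/\Delta_i$. We obtain $\hat n$ by adding Gaussian noise of variance $1/\rho$ to $n$, and start at the least $I\ge0$ with $s_I\ge\hat n$. A job is admitted if its chain has at most eight jobs of each stage.

**Privacy Analysis.** We have $\Delta_i^2=\rho'/M_i$, $\Delta_i^3=\rho'/s_i$ and $\Delta_iM_i^2=\rho's_i$. By Lemma 5.1, one stage-$i$ test has divergence at most
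$$C_0\,\rho'\alpha\Big(\frac1{M_i}+\min\Big\{\frac\alpha{s_i},\frac{s_i}\alpha\Big\}\Big).\tag{8}$$

Run the jobs in rounds $(i,k)$, where $i$ decreases from $I$ and, for each $i$, $k$ increases from $1$ to $8$. Round $(i,k)$ runs the jobs that are the $k$-th stage-$i$ job of their chains. These jobs test disjoint sub-domains, so (8) bounds the whole round.

The thresholds double from one stage to the next, so $\sum_i\min\{\alpha/s_i,s_i/\alpha\}\le4$. Also, $\sum_i1/M_i\le2$. All rounds together thus have divergence at most $48C_0\rho'\alpha\le\rho\alpha/2$. The release of $\hat n$ adds $\rho\alpha/2$ [3]. This proves the privacy claim in the following theorem.

**Theorem 5.1.** *With these parameters, OhmTree is $\rho$-zCDP and frugal. For any profile, let*
$$Q=\ln\beta\cdot\max_j\frac{j+1}{c_j^2}.$$
*If $\rho\ge32B^2Q$, then OhmTree serves the profile with probability $0.9$. If $\rho<Q/5$, then no frugal $\rho$-zCDP algorithm does.*

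Thus, under zCDP, one algorithm is optimal up to a constant factor for all profiles, gradual or not.

## 6 Additional Related Work

The closest results are those of Ghazi et al. [9] and Lebeda and Wu [12], whose bounds on complete trees are linear in the height. Lebeda and Wu classify all nodes correctly at once, whereas our guarantees hold for each node separately. Neither result implies the other. Lumberjack [11] and BetweenCut [2] reduce the dependence on the height under approximate differential privacy, to which our lower bounds do not apply.

Several ingredients of OhmTree have appeared before. Geometric thresholds with geometric budgets are used in [9]. Nonuniform and adaptive budgets along a tree appear in [5, 4], and Bagdasaryan et al. [1] scale the noise to the expected cell counts. Our first admission rule is a privacy filter [15] applied to each path. Extending a prefix by several levels at once is familiar from heavy-hitter protocols [16]. Generalized Gaussian noise has been used for counting queries [8]. The new elements here are the resistance lower bound, a schedule that attains its constant, and the assignment of different scales to different Rényi orders.

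## 7 Concluding Remarks

For frugal $\varepsilon$-DP algorithms and gradually changing counts, the budget needed to split a node is proportional to its resistance. This gives the limit to which PrivTree's bias can be reduced on such paths. Under zCDP, the most demanding ancestor alone determines the budget.

Two questions remain open. For profiles with abrupt jumps, Corollary 1 loses an additive term, and we have not determined the optimal $\varepsilon$ in general. It would also be useful to find a version of OhmTree whose constants are competitive on real data.

## Appendix: Proofs

**Proof of Lemma 3.1.** Fix a node $u$ of depth $h-j\ge1$. For each $i>j$, take the ancestor of $u$ at distance $i-j$, and place $c_i-c_{i-1}$ tuples in one of its children that is off the path to $u$. Call this dataset $D^-$.

The node $u$ is empty in $D^-$. By frugality, some descendant $v$ of $u$ at distance $j$ is split with probability at most $\beta^{-j-1}$. After we add $c_j$ tuples to $\mathrm{dom}(v)$, we have $c(v_i)\ge c_i$ for all $i$, so $v$ is split with probability at least $0.9$.

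Under $\varepsilon$-DP, group privacy gives $0.9\le e^{\varepsilon c_j}\beta^{-j-1}$. Under zCDP, the Kullback–Leibler divergence between the two indicators of $v\in S$ is at most $\rho c_j^2$. A bit with mean at least $0.9$ has entropy below $0.33$ nats. Hence
$$\rho c_j^2\ge0.9(j+1)\ln\beta-0.33\ge0.4(j+1)\ln\beta.\qquad\square$$

**Proof of Corollary 1.** For $j=h,h-1,\dots,0$, let $\hat c_j$ be the least number $2^kc_0$, with $k\ge0$ an integer, that is at least $c_j$ and, if $j<h$, at least $\hat c_{j+1}/2$. This profile is dyadic and dominates the original one, so the algorithm serves it. Let $\hat R\le R$ be its resistance.

We have $\hat c_j<2c_j$ unless $\hat c_j=\hat c_{j+1}/2$, and the latter happens at most $\lceil\log_2(c_h/c_0)\rceil$ times. Therefore
$$\hat R\ge\tfrac12\big(R-\lceil\log_2(c_h/c_0)\rceil/c_0\big).$$
For a gradual profile, induction gives $\hat c_{j+1}/2<c_{j+1}\le2c_j$. In that case $\hat c_j<2c_j$ for all $j$, and $\hat R\ge R/2$.

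Now apply Theorem 3.1 to the rounded profile. On the right-hand side, we may replace $\hat R$ by $R$. We may then replace $\hat c_0$ by $c_0$, because $x^{-1}\ln(5\beta xR/p)$ is decreasing for $x\ge c_0$. $\square$

**Proof of Lemma 4.1.** Put $\mu_i=\beta^{L_i-1}q_ie^{2\kappa L_i}$. Give a stage-$i$ job the weight $\sum_{k=0}^i\mu_k$, which is at most $\kappa/\beta$ and is zero for $i=-1$. Call a job *relevant* if its node is $u$, an ancestor of $u$, or a descendant of $u$.

Let $\Phi$ be $\kappa$ times the current value of $N_u$, plus the total weight of the pending relevant jobs. We show that $e^\Phi$ is a supermartingale. Discarding a job, or running an irrelevant one, does not increase $\Phi$. So consider running a relevant job $(w,i)$.

Suppose first that no tested node lies in the subtree of $u$. Then the tested level is above $u$. The value $N_u$ is unchanged, and exactly one relevant job is created, with stage at most $i$. Hence $\Phi$ does not increase.

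Otherwise, let $P$ be the number of passing nodes in the subtree of $u$.

- If $P=0$, then $N_u$ is unchanged and exactly one relevant job is created. Its node is no deeper than the tested level, so its stage is $i-1$. Thus $\Phi$ changes by $-\mu_i$.
- If $P\ge1$, then at most $PL_i$ nodes in the subtree of $u$ are split. Each new relevant job is at a child of one of them, so these jobs have total weight at most $\kappa PL_i$. The removed job had weight at least $\mu_i$.

In both cases, $\Phi$ increases by at most $2\kappa L_iP-\mu_i$. The tested nodes in the subtree of $u$ are empty, so
$$\mathbb E[e^{2\kappa L_iP}]\le\big(1+q_ie^{2\kappa L_i}\big)^{\beta^{L_i-1}}\le e^{\mu_i}.$$

This proves the supermartingale property. The number of steps is bounded, $\Phi\le\kappa/\beta$ at the start, and $\Phi=\kappa N_u$ at the end. The first claim follows, and Jensen's inequality gives $\mathbb E[N_u]\le1/\beta$. $\square$

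**Proof of Theorem 4.1.** Since $1-(1+\gamma)^{-1/2}\ge\gamma/4$, and $\varepsilon_i\le4\varepsilon/x_i$ for $i\ge1$, we have
$$\sum_{i\ge1}\frac1{x_i}\le\frac{\gamma^2}8,\qquad3\sum_{i\ge1}\varepsilon_i\le\gamma\varepsilon.\tag{9}$$

*Privacy.* Releasing $\hat n$ is $\gamma\varepsilon$-DP. Fix $I$ and two neighbors that differ in a tuple $t$. The record of all test outcomes determines the run, and its probability is a product with one factor per test. Only tests of nodes that contain $t$ have different factors on the two datasets. Each job has at most one such test, and these jobs form a chain. A stage-$i$ factor changes by a ratio of at most $e^{\varepsilon_i}$, so the admission rule bounds the total ratio by $e^{(1-\gamma)\varepsilon}$.

*Frugality and size.* Take $\kappa=\gamma\ln\beta/4$. We have $q_0=\frac12\beta^{-2L_1}$, and $q_i=\frac12\beta^{-(1+\gamma)L_i}$ for $i\ge1$. Using $\beta^{-x}\le1/x$ and (9),
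$$\sum_{i\ge0}\beta^{L_i}q_ie^{2\kappa L_i}\le\beta^{-L_1}+\frac12\sum_{i\ge1}\beta^{-\gamma L_i/2}\le\frac{\gamma^3}{32}+\frac\gamma8\le\kappa.$$
Lemma 4.1 gives frugality. Applied to the root on the empty dataset, it also gives $\mathbb E[e^{\kappa|S|}]\le e^{\kappa/\beta}$. By group privacy, $\mathbb E[e^{\kappa|S|}]\le e^{\varepsilon n+\kappa/\beta}$ on any dataset of size $n$. Jensen's inequality yields the size bound.

*A good event.* Choose $C_\gamma\ge1$ so that $C_\gamma\tau\ge\max\{2s_0,s_2\}$, and so that $y^32^{-\gamma y/2}\le\frac12$ for all $y\ge\sqrt{C_\gamma}$. Call $v_0,\dots,v_h$ the *path nodes*, and write $y_u=\sqrt{c(u)/\tau}$. Draw all the variables $Z_{i,u}$ in advance.

For a path node $u$, call the pair $(i,u)$ *clear* if either $i=0$, or $i\ge1$ and $c(u)\ge s_{i+1}$. The good event is that $\hat n\ge n/2$, and that $c(u)+Z_{i,u}>s_i$ for all clear pairs.

For a clear pair with $i\ge1$, we have $c(u)-s_i\ge\gamma c(u)/(1+\gamma)$ and $x_i\le y_u$. Hence
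$$\varepsilon_i(c(u)-s_i)\ge\frac{\gamma y_u^2\ln\beta}{x_i}\ge\gamma y_u\ln\beta.$$
For $i=0$, we have $c(u)\ge2s_0$ and thus $y_u\ge2L_1$. Hence
$$\varepsilon_0(c(u)-s_0)\ge\frac{\gamma y_u^2\ln\beta}{2L_1}\ge\gamma y_u\ln\beta.$$
Each clear pair therefore fails with probability at most $\frac12\beta^{-\gamma y_u}$.

By (9), the node $u$ belongs to at most $1+\sum_{i\ge1}y_u/x_i\le2y_u$ clear pairs. Since $\sum_uy_u^{-2}=\tau R(v)\le1$, the probability that some clear pair fails is at most
$$\sum_uy_u\beta^{-\gamma y_u}\le\frac12\beta^{-\gamma y_v/2}\sum_uy_u^{-2}\le\frac12\beta^{-\gamma y_v/2}.$$
In addition, $\Pr[\hat n<n/2]=\frac12\beta^{-\gamma n/(2\tau)}\le\frac12\beta^{-\gamma y_v/2}$. So the good event has the probability claimed in the theorem.

*The cost of reaching $v$.* Assume the good event. Ignore the admission rule for now, and follow the chain of jobs at path nodes.

Suppose that the chain drops from a stage $i\ge1$ to stage $i-1$. Then fewer than $L_i$ unsplit path nodes have count at least $s_{i+1}$. Otherwise, by monotonicity of the counts, the last stage-$i$ job would have tested a clear pair. That node would have passed, so either $v$ would be split or the chain would remain at stage $i$.

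Consequently, when a stage $i\ge1$ begins, fewer than $L_{i+1}\le2L_i$ unsplit path nodes have count at least $s_{i+2}$. For $i=I$, this holds because $n\le2\hat n\le s_I$.

Set aside the first two jobs and the last job of stage $i$. Each remaining job of that stage splits $L_i$ new path nodes, all with counts below $s_{i+2}=(1+\gamma)^2s_i$. Its cost therefore satisfies
$$\varepsilon_i\le(1+\gamma)^3\ln\beta\sum_u\frac1{c(u)},$$
where the sum is over those $L_i$ nodes.

All path nodes have count at least $s_2$. So if stage $0$ is reached, fewer than $L_1$ of them are unsplit. Each stage-$0$ job splits one of them, and $v$ is split at a further cost of at most $L_1\varepsilon_0=\gamma\varepsilon$. By (9), the whole chain costs at most
$$(1+\gamma)^3R(v)\ln\beta+2\gamma\varepsilon\le(1-3\gamma)\varepsilon+2\gamma\varepsilon=(1-\gamma)\varepsilon.$$
Here we used $(1+\gamma)^3\le1/(1-3\gamma)$ and $1-6\gamma\le(1-3\gamma)^2$. Every job in the chain is thus admitted, and the actual algorithm splits $v$. $\square$

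**Proof of Corollaries 2–4.** A node that dominates a profile has resistance at most $R$ and count at least $c_0$. The positive claims therefore follow from Theorem 4.1 once the constants are large enough. In Corollary 2, note that $c_0\ge1/R\ge A\tau$. In Corollary 4, note that $c_0\ge C\tau$ and $\tau R\le C^{-1}\sum_j1/f(j)$.

For the negative claims, put $z=\tau R$ and $y=c_0/\tau$, so that $zy\ge1$. Equation (7) implies
$$z\le\Big(1+\ln\frac1p\Big)\Big(1+\frac{3+3\log_2(5zy/p)}y\Big).\tag{10}$$
By Corollary 1, gradual profiles satisfy (10) with an extra factor of $2$ on the right.

For Corollary 2, Lemma 3.1 with $j=0$ gives $y\ge0.8$. Then (10) gives $z=O(1+\log(1+z))$ with absolute constants, so $z$ is bounded by an absolute constant.

For Corollary 3, take $p=1-\eta/4$, so that $\ln(1/p)\le\eta/3$. Suppose that $z\ge1+\eta$. Dividing (10) by $z$ gives
$$1\le\Big(1+\frac\eta3\Big)\Big(\frac1{1+\eta}+\frac{3+3\log_2(5zy/p)}{zy}\Big).$$
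Since $zy\ge C$, this is false when $C$ is large enough in terms of $\eta$.

For Corollary 4, the profiles are gradual and $y$ does not depend on $h$. If the series diverges, then $z\to\infty$ as $h\to\infty$, while the right-hand side of (10) is $O(\log z)$. $\square$

**Proof of Lemma 5.1.** Write $U=U_M$. The normalizing constant is at least $\int_{-1}^1(1-|u|^3)\,du\ge1$. Hence
$$\Pr[U>M]\le\int_M^\infty e^{-M^2u}\,du\le e^{-M^3}.$$
Since $\psi(u)\ge|u|-1$, there is also an absolute constant $C_1$ with
$$\mathbb E\big[(1+|U|)^4e^{\psi(U)/2}\big]\le C_1.\tag{11}$$

The privacy loss is $X=\psi(U-d)-\psi(U)$. It satisfies $\mathbb E[e^{-X}]=1$ and $(\alpha-1)\mathrm D_\alpha=\ln\mathbb E[e^{(\alpha-1)X}]$. Because $|\psi'(u)|\le3\min\{u^2,M^2\}$ almost everywhere,
$$|X|\le3\Delta\min\{(|U|+1)^2,\;M^2\}.\tag{12}$$
In particular, $\mathrm D_\alpha\le3\Delta M^2$.

Put $b=\max\{\alpha\Delta,1/24\}$. If $|U|\ge24b$, then (12) gives $\alpha|X|\le12b\min\{U^2,M^2\}\le\psi(U)/2$. Otherwise $|U|+1\le48b$, and $\alpha|X|\le3b(48b)^2$. In all cases,
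$$\alpha|X|\le\psi(U)/2+6912\,b^3.\tag{13}$$

*Case $\alpha\Delta\le1/24$.* Let $k=\alpha-1$. Using $e^x-1-x\le x^2e^{|x|}/2$,
$$\mathbb E[e^{kX}]-1=\mathbb E[e^{kX}-1-kX]+k\,\mathbb E[e^{-X}-1+X]\le\frac{k\alpha}2\,\mathbb E\big[X^2e^{\alpha|X|}\big].$$
By (11)–(13), this gives $\mathrm D_\alpha=O(\alpha\Delta^2)$.

*Case $\alpha\Delta>1/24$.* If $\alpha\ge2$, then (11) and (13) give
$$\mathrm D_\alpha\le\frac2\alpha\ln\mathbb E[e^{\alpha|X|}]\le\frac2\alpha\big(\ln C_1+6912(\alpha\Delta)^3\big)=O(\alpha^2\Delta^3).$$
If $\alpha<2$, the same bound follows from $\mathrm D_\alpha\le\mathrm D_2$. Together with $\mathrm D_\alpha\le3\Delta M^2$, this proves the lemma. $\square$

**Proof of Theorem 5.1.** Privacy was shown in Section 5. By Lemma 5.1, $q_i\le\beta^{-8L_i}$. With $\kappa=\ln\beta$, the sum in Lemma 4.1 is at most $\sum_i\beta^{-5L_i}<\ln2$. So the algorithm is frugal.

Suppose that $\rho\ge32B^2Q$, and let $v$ dominate the profile. Since $s_0^2=8B^2\ln\beta/\rho$, we have $c(v_j)\ge2s_0\sqrt{j+1}$ for all $j$. Thus $c(v_j)\ge2s_i$ whenever $j\ge L_i-1$. By symmetry of the noise, such a node fails a stage-$i$ test with probability at most $q_i$.

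The chain along the path to $v$ tests at most eight path nodes per stage, each with fresh noise. So the probability of any such failure is at most $8\sum_i2^{-8\cdot4^i}<0.04$. Also,
$$\Pr[\hat n<n/2]\le e^{-\rho n^2/8}\le\beta^{-4B^2}<0.01.$$
Assume that neither event occurs. Then $2^Is_0\ge n/2\ge s_0\sqrt{h+1}$, and so $h+1\le L_I$.

We claim that each stage $i$ of the chain begins with at most $8L_i$ unsplit path nodes. This holds for $i=I$. Consider a stage-$i$ job that runs with $k$ unsplit path nodes. If $k\ge2L_i-1$, it tests $v_{k-L_i}$, which passes. So the chain can drop to a lower stage only when $k<2L_i-1$. For $i\ge1$, this gives $k\le8L_{i-1}$ and proves the claim. For $i=0$, it shows that the chain never drops while $v$ is unsplit.

Every job that is followed by another job of the same stage splits $L_i$ path nodes. By the claim, a ninth job of one stage is never needed. Hence $v$ is split.

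For the lower bound, Lemma 3.1 gives $\rho\ge0.4(j+1)\ln\beta/c_j^2$ for every $j<h$. Since $c_h\ge c_{h-1}$ and $h\ge(h+1)/2$, it also gives $\rho\ge0.2(h+1)\ln\beta/c_h^2$. Therefore $\rho\ge Q/5$. $\square$
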